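# Sharp Bounds for Separation Steps with k Projections for Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one step of a hyperplane projection method for a monotone variational inequality: separating a given point from the solution set. The step is deterministic, uses no information from earlier steps, and may perform $k$ projections onto the feasible set and finitely many evaluations of the operator. We prove the following: (a) Without Lipschitz continuity, one projection does not always suffice for separation, even for affine sets in $\mathbb R^3$; (b) For $k\ge2$ and Hölder continuous operators with known exponent and unknown constant, an explicit rule attains the best depth of separation that can be guaranteed uniformly in that constant in infinite dimensions, up to a factor depending on $k$ and the exponent; (c) With this rule, an anchored inertial iteration converges strongly on every closed convex set, provided that a solution exists and the operator is monotone on the whole space and uniformly continuous on bounded sets. For Lipschitz operators, the loss against unlimited backtracking is a power of the relative residual, with exponent $1,\frac17,\frac1{127},\dots$ for $k=2,3,4,\dots$

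## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and continuous. The variational inequality VI$(A,C)$ asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

Its solution set SOL is the zero set of the residual $r(w):=w-P_C(w-Aw)$.

Many methods for (1) repeat one operation. Given a point $w$, they construct a half-space $Q\supset\mathrm{SOL}$ and project $w$ onto it. The squared distance to every solution then decreases by at least the square of the *depth* $\operatorname{dist}(w,Q)$. When $P_C$ is expensive, one wants a large depth from few projections.

Write $\varepsilon=\|r(w)\|$ and $G=\max\{\|Aw\|,\varepsilon\}$, and suppose first that $A$ has an unknown Lipschitz constant $L\ge1$. Backtracking along the projection arc, as in Khobotov [3] and Tseng [14], gives depth of order $\varepsilon/L$. It spends one projection on each trial, so the number of projections is unbounded. Iusem and Svaiter [2], see also [11], search along a segment instead. This takes one projection at a feasible point, and a second one to maintain feasibility. The resulting depth estimate, however, is only of order $(\varepsilon/L)(\varepsilon/G)$.

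Shehu, Li and Dong [10] proposed to omit the second projection. For uniformly continuous $A$ and affine $C$, they combine the search of [2] with the iteration

$$w_n=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{Q(w_n)}w_n, \tag{2}$$

where $Q(w_n)$ is a half-space computed with one projection onto $C$.

The aim of this paper is to determine what a deterministic rule $w\mapsto Q(w)$ can achieve with $k$ projections when evaluations of $A$ are free. Our results are as follows:

(a) If $\dim H\ge3$, no rule with one projection always separates non-solutions from SOL for uniformly continuous $A$ and affine $C$ (Theorem 5.1). This reveals a gap in [10], described in Remark 5.2.

(b) For $k\ge2$, an explicit rule that does not know $L$ attains depth

$$\frac{\varepsilon}{192L}\Big(\frac\varepsilon G\Big)^{1/m},\qquad m=2^{\,2^{k-1}-1}-1. \tag{3}$$

If $\dim H=\infty$, no rule improves on (3), uniformly in $L$, by more than a factor depending on $k$. We prove the corresponding statements for every Hölder exponent (Theorems 4.2 and 5.4).

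(c) For $k\ge2$, this rule makes (2) strongly convergent for every closed convex $C$, under the parameter conditions of [10] and Assumption 3.1 below (Theorem 4.3).

Thus the order obtained in [2] is optimal for two projections, while a third projection reduces the exponent of the loss from $1$ to $1/7$. In infinite dimensions, depth of order $\varepsilon/L$ takes $\log_2\log_2\log_2(G/\varepsilon)+O(1)$ projections (Corollary 5.5).

To our knowledge, both bounds in (b) are new. The closest work on shortening a line search is that of Oliveira and Takahashi [7]. They bisect the logarithm of the stepsize and need a number of trials that is doubly logarithmic in a prescribed stepsize range, or asymptotically triply logarithmic for a smooth test function with a simple root. We also use bisection, but on a different grid, and our count is a worst-case bound independent of $L$. Our half-space adds the supporting inequality used in [1] to the inequality used in [2], much as in [12]. The main lower bound uses the resisting oracle technique of Nemirovsky and Yudin [6]. Impossibility results for one iteration with a fixed number of resolvent calls were obtained by Ryu [8] in a different model.

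Our lower bounds concern a single step. They do not bound the total cost of methods that carry information between iterations, such as the adaptive one-projection methods in [5, 9].

Section 2 defines the model. Section 3 states the rule, and Section 4 analyzes it. The lower bounds are proved in Section 5, and Section 6 contains final remarks.

## 2 Preliminaries

We write $s_+=\max\{s,0\}$. A point $z\in C$ equals $P_Cu$ if and only if

$$\langle u-z,x-z\rangle\le0\quad\forall x\in C. \tag{4}$$

A mapping on $H$ that is uniformly continuous on bounded sets is bounded on bounded sets. We also need Minty's lemma, see [13, Lem. 7.1.7].

**Lemma 2.1.** *Let $A$ be continuous and monotone, and let $x\in C$. Then $x\in\mathrm{SOL}$ if and only if $\langle Ay,x-y\rangle\le0$ for all $y\in C$.*

For $\nu\in(0,1]$, we call $A$ *$(L,\nu)$-Hölder* if $\|Ax-Ay\|\le L\|x-y\|^\nu$ for all $x,y\in H$.

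**Definition 2.2.** A *$k$-projection rule* for a class of problems $(A,C)$ is a deterministic procedure with input $w\in H$ that does the following on every problem of the class:

(a) It evaluates $A$ at finitely many points of $H$, and $P_C$ at no more than $k$ points of $H$. Each point may depend arbitrarily on $w$ and on the previous answers. The procedure has no other access to $(A,C)$.

(b) It returns a set $Q(w)\supset\mathrm{SOL}$ that is a closed half-space or $H$.

The definition also covers Fejér steps that are not presented as half-space projections. Indeed, suppose that $\|w^+-x\|\le\|w-x\|$ for all $x\in\mathrm{SOL}$. Then $\{x:\|w^+-x\|\le\|w-x\|\}$ is an admissible output, of depth $\|w^+-w\|/2$.

## 3 A Separation Rule with k Projections

In this section and the next, we work under the following assumption.

**Assumption 3.1.** The set $C$ is nonempty, closed and convex. The mapping $A:H\to H$ is monotone and uniformly continuous on bounded sets. The set SOL is nonempty.

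For $k\ge2$ and $\nu\in(0,1]$, put

$$N:=2^{k-1}-1,\qquad m_i:=\nu\big((1+1/\nu)^i-1\big),\qquad m:=m_N.$$

For $\nu=1$, this is the number $m$ in (3). Given $0<\varepsilon\le G$ and $t_0>0$, we use the non-increasing grid

$$t_i:=t_0(\varepsilon/G)^{m_i/m},\qquad 0\le i\le N. \tag{5}$$

Since $m_{i+1}=(1+1/\nu)m_i+1$, it satisfies

$$t_{i+1}=\Big(\frac{t_i^{1+\nu}}{t_0}\Big)^{1/\nu}\Big(\frac\varepsilon G\Big)^{1/m},\qquad t_N=\frac{t_0\varepsilon}G. \tag{6}$$

**Algorithm 3.2.** *(Separation with $k$ projections)*

(S.0) Let $k\ge2$, $\nu\in(0,1]$ and $w\in H$ be given.

(S.1) Compute $g:=Aw$, $z:=P_C(w-g)$, $\varepsilon:=\|w-z\|$ and $G:=\max\{\|g\|,\varepsilon\}$. If $\varepsilon=0$, return $H$.

(S.2) Find the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ for which $y:=w+\frac\eta2(z-w)$ and $\hat y:=w+\eta(z-w)$ satisfy

$$\|Ay-g\|\le\varepsilon/4,\qquad\|A\hat y-g\|\le\varepsilon/4.$$

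Set $D:=\eta\varepsilon^2$ and $t_0:=\eta\varepsilon/8$, and define $t_i$ by (5). Set $\lambda_i:=t_i^2/D$ for $i<N$, $\lambda_N:=0$, and $(a,b):=(0,N+1)$.

(S.3) While $b-a>1$, put $i:=(a+b)/2$ and compute

$$z_i:=P_C(w-\lambda_ig),\qquad y_i:=z_i+\tfrac\eta2(z-z_i).$$

Set $b:=i$ if $i=N$ or if

$$\|Ay_i-Ay\|\le\frac{D}{8t_i}\Big(1+\frac{\|z_i-w\|}{t_i}\Big). \tag{7}$$

Otherwise set $a:=i$.

(S.4) If $b<N$, return

$$\big\{x:\langle Ay_b,x-y_b\rangle+\lambda_b^{-1}\langle w-\lambda_bg-z_b,x-z_b\rangle\le0\big\}.$$

If $b=N$, return whichever of the following sets is farther from $w$, taking the first in case of a tie:

$$\{x:\langle Ay_N,x-y_N\rangle\le0\},\qquad\{x:\langle w-z_N,x-z_N\rangle\le0\}.$$

**Remark 3.3.** Both outcomes of (7) are useful. Acceptance gives depth of order $t_i$. Rejection shows that the Hölder constant is large, so that a smaller depth suffices for our bound. The grid (5) balances these two effects.

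When $\varepsilon>0$, we call $\delta\in(0,\varepsilon]$ *admissible* if $\|Ax-Ax'\|\le\varepsilon/4$ whenever $x,x'$ lie in the closed ball $B(w,2G)$ and $\|x-x'\|\le\delta$. Such a number exists by Assumption 3.1.

**Lemma 3.4.** *Algorithm 3.2 is a $k$-projection rule. If $\varepsilon>0$, it ends with $b=a+1\le N$, it evaluates $A$ only in $B(w,2G)$, and $t_0\ge\delta/16$ for every admissible $\delta$.*

*Proof.* The test in (S.2) holds as soon as $\eta\varepsilon\le\delta$. Hence the search ends with $\eta\varepsilon\ge\delta/2$.

Step (S.3) halves $b-a$, which starts at $2^{k-1}$, so it uses $k-1$ projections. It never sets $a=N$, so it ends with $b=a+1\le N$. Since $0\le\lambda_i\le1$, we have $\|z_i-z\|\le G$, and all evaluation points lie in $B(w,2G)$.

Finally, $y_b\in C$. By Lemma 2.1 and (4), each set in (S.4) contains SOL. □

## 4 Convergence Analysis

We first estimate the depth in terms of the final index $b$.

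**Lemma 4.1.** *Let $\varepsilon>0$ and let $\delta$ be admissible. Then $\operatorname{dist}(w,Q(w))\ge\min\{\delta,t_b/3\}$.*

*Proof.* By translation, we may assume that $w=0$. Put $\rho:=\|z_b\|$ and $v:=Ay_b-g$. Applying (4) to $z=P_C(-g)$ gives $\langle g,z_b-z\rangle\ge\varepsilon^2-\varepsilon\rho$, and hence

$$\langle g,z_b-y_b\rangle\ge D/2-\varepsilon\rho/2.$$

We have $y_b=(\hat y-y_b)+(2-\eta)z_b$ and $\|\hat y-y_b\|\le\eta\varepsilon/2+\rho$. Monotonicity therefore yields

$$\langle v,y_b\rangle\le\langle A\hat y-g,\hat y-y_b\rangle+2\rho\|v\|\le D/8+\varepsilon\rho/4+2\rho\|v\|.$$

Subtracting, we obtain

$$\langle g,z_b\rangle-\langle Ay_b,y_b\rangle\ge\tfrac38D-\tfrac34\varepsilon\rho-2\rho\|v\|. \tag{8}$$

**Case 1:** $b<N$. Write $t=t_b$ and $\rho=st$. Since $\varepsilon=D/(8t_0)\le D/(8t)$, the test (7) gives $\|v\|\le D(5+4s)/(32t)$. Let $h$ be the affine function defining the returned set. By (8),

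$$h(0)=\langle g,z_b\rangle-\langle Ay_b,y_b\rangle+\frac{\rho^2}{\lambda_b}\ge\frac D{32}(12-13s+24s^2)>0.$$

Moreover,

$$\|\nabla h\|=\|v-z_b/\lambda_b\|\le\frac D{32t}(5+36s).$$

The depth $h(0)/\|\nabla h\|$ is at least $t/3$, because $72s^2-75s+31>0$ for all $s$.

**Case 2:** $b=N$. The second of the two candidate sets has depth $\rho$, so we may assume that $\rho\le\min\{\delta,t_N/3\}$. Then $\|y_N-y\|\le\rho\le\delta$, which gives $\|v\|\le\varepsilon/2$ and $\|Ay_N\|\le3G/2$. Since $D=8Gt_N$, (8) implies

$$-\langle Ay_N,y_N\rangle\ge3Gt_N-\tfrac{11}4G\rho\ge2Gt_N.$$

Thus the first candidate has depth at least $t_N$. □

**Theorem 4.2.** *Let Assumption 3.1 hold, let $w\notin\mathrm{SOL}$, and let $Q(w)$ be the output of Algorithm 3.2.*

(a) *For every admissible $\delta$, we have $\operatorname{dist}(w,Q(w))\ge\delta\varepsilon/(48G)$.*

(b) *If $A$ is $(L,\nu)$-Hölder and $\delta=\min\{\varepsilon,(\varepsilon/(4L))^{1/\nu}\}$, then*

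$$\operatorname{dist}(w,Q(w))\ge\frac\delta{48}\Big(\frac\varepsilon G\Big)^{1/m}. \tag{9}$$

(c) *If the algorithm is run with $\nu=1$, then (9) holds for every admissible $\delta$, without any Hölder condition.*

*Proof.* Part (a) follows from Lemmas 3.4 and 4.1, since $t_b\ge t_N=t_0\varepsilon/G$.

The number $\delta$ in (b) is admissible. By Lemma 4.1, (6) and $b=a+1$, both remaining parts follow once we show that

$$(t_a^{1+\nu}/t_0)^{1/\nu}\ge\delta/16.$$

For $a=0$, this is Lemma 3.4. For $a\ge1$, the test (7) failed at the index $a$. With $s:=\|z_a-w\|/t_a$, we then have

$$\|y_a-y\|\le st_a,\qquad\|Ay_a-Ay\|>\varepsilon(1+s)t_0/t_a. \tag{10}$$

In (b), the last norm is at most $Ls^\nu t_a^\nu\le L(1+s)t_a^\nu$. Hence $t_a^{1+\nu}/t_0>\varepsilon/L$, as required.

In (c), divide $[y,y_a]$ into pieces of length at most $\delta$. This bounds the same norm by $(1+st_a/\delta)\varepsilon/4$. Since $t_0\ge t_a$, (10) forces $t_a^2/t_0>4\delta$. □

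We now insert the rule into (2). The energy argument follows Maingé [4] and [10].

**Theorem 4.3.** *Let Assumption 3.1 hold. Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\{\theta_n\}\subset[0,\theta]$ be non-decreasing with $\theta<1/3$. Then, for all $x_0,x_1\in H$, the iteration (2) with Algorithm 3.2 converges strongly to $x^*:=P_{\mathrm{SOL}}x_0$.*

*Proof.* Put $c:=(1-3\theta)/3$, $\phi_n:=\|x_n-x^*\|^2$ and $d_n:=\|x_n-x_{n-1}\|^2$. For $n\ge2$, let

$$E_n:=\phi_n-\theta_{n-1}\phi_{n-1}+(2\theta_n+c)d_n.$$

Since $\phi_{n-1}\le2\phi_n+2d_n$, we have $\phi_n/3\le E_n\le\phi_n+d_n$.

By (4), $\langle w_n-x_{n+1},x_{n+1}-x^*\rangle\ge0$. We expand this and use $2\langle x_n-x_{n-1},x_{n+1}-x_n\rangle\le d_n+d_{n+1}$ to get

$$\phi_{n+1}-\phi_n+(1-\theta_n)d_{n+1}\le\theta_n(\phi_n-\phi_{n-1}+2d_n)+2\alpha_n\langle x_0-x_n,x_{n+1}-x^*\rangle.$$

Since $\{\theta_n\}$ is non-decreasing, it follows that

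$$E_{n+1}-E_n+cd_n+2cd_{n+1}\le\alpha_n\big(2\langle x_0-x^*,x_{n+1}-x^*\rangle-\phi_n-\phi_{n+1}+d_{n+1}\big).$$

Once $2\alpha_n\le c$, this gives

$$(1+\alpha_n)E_{n+1}\le E_n+\alpha_nb_n,\qquad b_n:=2\langle x_0-x^*,x_{n+1}-x^*\rangle-\frac{c(d_n+d_{n+1})}{\alpha_n}. \tag{11}$$

We have $b_n\le6\|x_0-x^*\|^2+E_{n+1}/2$. Thus $E_{n+1}\le\max\{E_n,12\|x_0-x^*\|^2\}$ for large $n$, and $\{x_n\}$ is bounded.

We claim that $\limsup b_n\le0$. Otherwise there is a subsequence along which $b_n$ stays above a positive constant and $w_n\rightharpoonup\bar x$. Along it, $d_n+d_{n+1}\to0$, so the depths $\|x_{n+1}-w_n\|$ tend to zero. On a bounded set of points whose residuals are bounded away from zero, $G$ is bounded and a common $\delta$ is admissible. Theorem 4.2(a) therefore gives $r(w_n)\to0$ along the subsequence.

Hence $\bar x\in C$. For $x\in C$, (4) and monotonicity give

$$0\le\langle Aw_n-r(w_n),x-w_n+r(w_n)\rangle\le\langle Ax,x-w_n\rangle+o(1).$$

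By Lemma 2.1, $\bar x\in\mathrm{SOL}$. The upper limit of $b_n$ along the subsequence is then at most $2\langle x_0-x^*,\bar x-x^*\rangle\le0$, a contradiction.

For each $\tau>0$, (11) now yields $(E_{n+1}-\tau)_+\le(E_n-\tau)_+/(1+\alpha_n)$ for large $n$. Since $\sum\alpha_n=\infty$, we conclude that $E_n\to0$. □

## 5 Lower Bounds

We begin with one projection. The operator in the next result is fixed, so the rule may know it completely.

**Theorem 5.1.** *Let $e_1,e_2,e_3\in H$ be orthonormal. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Define*

$$Ax:=x-e_3+\sum_{\pm}\omega\big(\langle x,e_1\pm e_2\rangle_+\big)(e_1\pm e_2).$$

*Consider any 1-projection rule for the problems $(A,C)$ in which $C$ is a point or a line. Then there is a line $C$ with $0\notin\mathrm{SOL}$ and $0\in Q(0)$. In particular, (2) with $x_0=x_1=0$ remains at a non-solution.*

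This $A$ is the gradient of a strongly convex function, and $\|Ax-Ay\|\le\|x-y\|+4\omega(\|x-y\|)$.

*Proof.* Let $u$ be the point that the rule projects on input $0$. It does not depend on $C$. If the rule makes no projection, take $u=0$.

Suppose first that $u$ is not a nonzero multiple of $e_3$. Then some line $C$ through $0$ is orthogonal to $u$ but not to $A0=-e_3$. On this line, $0$ is not a solution. The answer $P_Cu=0$ is also correct for the feasible set $\{0\}$, on which $0$ is a solution. Hence $0\in Q(0)$.

Now let $u=\lambda e_3$ with $\lambda\ne0$. Choose $\rho>0$ so small that $a:=\omega(\rho)$ satisfies $\rho\le a\le1$ and $10\rho\le|\lambda|a$. In the $(\xi,\zeta)$-plane, the line

$$\zeta=a\xi-(a+\rho)\rho$$

meets the disc $\xi^2+\zeta^2\le\lambda\zeta$. Indeed, for $\lambda<0$ its point with $\xi=0$ lies in the disc. For $\lambda>0$ its point with $\zeta=a\rho$ does, since there $0<\xi\le3\rho$.

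Choose $(\xi,\zeta)$ on both the line and the boundary circle, and put $z:=\xi e_1+\zeta e_3\ne0$. Let $C_\pm$ be the line through $z$ and $x_\pm:=\pm\rho e_2$. Since $Ax_\pm=ae_1\pm(a+\rho)e_2-e_3$, we have

$$\langle u-z,x_\pm-z\rangle=0,\qquad\langle Ax_\pm,x_\pm-z\rangle=0.$$

Thus $P_{C_\pm}u=z$, and $x_\pm$ solves VI$(A,C_\pm)$. The rule returns the same convex set for both lines. This set contains $x_+$ and $x_-$, and hence $0$. But $0\notin C_+$. □

**Remark 5.2.** Remark 3.5 and Lemma 3.6 of [10] assert strict separation with one projection on affine sets. Their arguments use $w_n\in C$, which projection onto a half-space of $H$ does not preserve. At an infeasible point, the search can fail. For example, let $C=\mathbb R\times\{0\}$, $A\equiv(0,1)$ and $w=(0,-1)$. Then $\langle Ay,r(w)\rangle=-1$ for all $y$, whereas the search in [10] requires a positive value. By Theorem 5.1, no other 1-projection rule restores the assertion at all points.

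We turn to $k\ge2$. Let $\mathcal P$ be the class of problems $(\nabla f,K)$ in which $f$ is convex, $\nabla f$ is bounded and Lipschitz continuous, and $K$ is the convex hull of finitely many points. These problems satisfy Assumption 3.1.

For a run in which the projection queries $u_j$ received the answers $z_j$, put

$$T:=\{x:\langle u_j-z_j,x-z_j\rangle\le0\text{ for all }j\}.$$

Every closed convex set that contains the points $z_j$ and lies in $T$ gives the same answers. The next lemma identifies points that a rule cannot exclude.

**Lemma 5.3.** *Run a rule for $\mathcal P$ on $(\nabla f,K)\in\mathcal P$, with output $Q$. Let $\ell\le f$ be continuous and affine, and let $q\in T$ satisfy $f(q)<\min_K\ell$. Suppose that $f$ and $\ell$ are constant in the direction of a unit vector $e$ that is orthogonal to $q$, to $K$ and to all queried points. Then $q\in Q$.*

*Proof.* Fix $\xi>0$. Put $\Delta:=\min_K\ell-f(q)$, $x^*:=q+\xi e$, and

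$$\hat\ell(x):=\ell(x)+\frac{\min_K\ell-\ell(q)}\xi\langle e,x\rangle,\qquad\hat f:=\max_{0\le\sigma\le1}\Big\{(1-\sigma)f+\sigma\hat\ell-\frac\Delta2\sigma^2\Big\}.$$

The function $\hat f$ is convex, and

$$\nabla\hat f(x)=(1-\sigma(x))\nabla f(x)+\sigma(x)\nabla\hat\ell,\qquad\sigma(x)=\min\{1,(\hat\ell(x)-f(x))_+/\Delta\}.$$

This gradient is bounded and Lipschitz continuous. It equals $\nabla f$ on $e^\perp$, where $\hat\ell=\ell\le f$. Moreover, $\hat K:=\operatorname{conv}(K\cup\{x^*\})$ lies in $T$. The rule therefore also returns $Q$ on $(\nabla\hat f,\hat K)\in\mathcal P$.

We have $\hat\ell(x^*)=\min_K\ell=f(x^*)+\Delta$. Hence $\nabla\hat f(x^*)=\nabla\hat\ell$, and $x^*$ minimizes $\hat\ell$ on $\hat K$. So $x^*$ solves the new problem, and $x^*\in Q$. Now let $\xi\downarrow0$. □

The following theorem is our main result. It shows that Theorem 4.2(b) is sharp up to a factor depending only on $k$ and $\nu$.

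**Theorem 5.4.** *Let $\dim H=\infty$, $k\ge2$, $\nu\in(0,1]$ and $0<\varepsilon\le G$. For every $k$-projection rule for $\mathcal P$, there are $(A,C)\in\mathcal P$ and $L\ge\varepsilon^{1-\nu}$ such that $A$ is $(L,\nu)$-Hölder, $\|A0\|=G$, $\varepsilon/3\le\|r(0)\|\le2\varepsilon$, and*

$$\operatorname{dist}(0,Q(0))\le(6k)^{6/\nu}\Big(\frac\varepsilon L\Big)^{1/\nu}\Big(\frac\varepsilon G\Big)^{1/m}.$$

*Proof.* We build the problem while the rule runs on input $0$, and we maintain a point $q$ to which Lemma 5.3 will apply. Each projection after an initial phase either increases the Hölder constant or moves $q$ away from $0$.

Fix a unit vector $e_0$, and put $\psi(x):=G\langle e_0,x\rangle$ and $\gamma:=1/(6k)$. A unit vector is *fresh* if it is orthogonal to $e_0$ and to all vectors queried or constructed so far. At every stage, the answers given will agree with a problem in $\mathcal P$. The rule must therefore stop, or request another projection, after finitely many evaluations. In particular, fresh vectors exist.

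**Step 1: Initialization.** Answer every evaluation by $-Ge_0$, and every projection query $u$ with $\psi(u)\le0$ by $u$ itself. Continue until the rule stops or makes a projection query $\bar u$ with $\psi(\bar u)>0$. Let $U$ be the set of projection queries answered so far.

Choose $0<D\le\varepsilon^2/32$ so small that $\psi(\bar u)\ge32G^2D/\varepsilon^2$, if $\bar u$ exists. Put $\beta:=D/G$ and $t_0:=4D/\varepsilon$, and define $t_i$ by (5). Then $t_i\ge t_N=4\beta$ for all $i$.

A *ramp* of slope $S>0$ in the unit direction $e$ is the convex function

$$x\mapsto\max_{0\le\sigma\le1}\{\sigma S\langle e,x\rangle-\gamma D\sigma^2\}.$$

It is at least $S\langle e,x\rangle-\gamma D$, and it vanishes on $e^\perp$ together with its gradient. The gradient is $S\min\{1,S\langle e,x\rangle_+/(2\gamma D)\}e$. It is bounded and Lipschitz continuous, and it is $\nu$-Hölder with constant

$$S^{1+\nu}(2\gamma D)^{-\nu}. \tag{12}$$

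The function $f$ will always be $-\psi$ plus a sum of ramps, and evaluations are answered by the current $\nabla f$. Let $\ell$ be the linear function obtained from $f$ by replacing each ramp with $S\langle e,\cdot\rangle$.

Start with one ramp, of slope $\varepsilon$ in a fresh direction $e_1$, and set

$$p:=-\beta e_0,\quad q:=\beta e_0,\quad d:=\varepsilon e_1+\frac{\varepsilon^2}Ge_0,\quad K:=\operatorname{conv}(U\cup\{p,p+d\}).$$

After $j$ further projections, the following properties will hold:

(I1) All answers agree with $(\nabla f,K)$. Moreover, $p\in K$ and $q\in T$.

(I2) The points $p,q$ are orthogonal to all ramp directions, $q-p\in\mathbb Re_0$, $\psi(p)=-D$, and $(1-2j\gamma)D\le\psi(q)\le D$.

(I3) $\ell\ge-j\gamma D$ on $K$.

(I4) $\psi(x)\le D+\varepsilon\langle e_1,x\rangle$ for all $x\in K\cup\{q\}$.

They hold for $j=0$, where $T=H$ and $\ell(p)=\ell(p+d)=D$.

**Step 2: Answering a query $u$ with a threshold $\tau\ge4\beta$.** Let $z^\circ$ be the projection of $u$ onto $K^\circ:=\operatorname{conv}(K\cup\{q\})$, and put

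$$\mu:=\langle u-z^\circ,q-p\rangle.$$

Take a fresh $e$. For a number $t>0$ chosen below, our answer $z$ is the projection of $u$ onto $\operatorname{conv}(K\cup\{q+te\})$. Write

$$z=(1-\sigma)x+\sigma(q+te),\qquad x\in K,\quad\sigma\in[0,1].$$

Put $n:=u-z$, so that $\langle n,e\rangle=-\sigma t$.

The point $z':=z-\sigma te$ lies in $K^\circ$. Also, $z^\circ+\sigma^\circ te$ lies in $\operatorname{conv}(K\cup\{q+te\})$ for some $\sigma^\circ\in[0,1]$. Therefore

$$\|u-z^\circ\|^2+\|z'-z^\circ\|^2\le\|u-z'\|^2\le\|u-z\|^2\le\|u-z^\circ\|^2+t^2.$$

Since $q-p$ is orthogonal to $e$ and has norm at most $2\beta\le\tau/2$, we obtain

$$|\langle n,q-p\rangle-\mu|\le\tau t/2. \tag{13}$$

By (4), $\langle n,p-z\rangle\le0$ and $\langle n,q+te-z\rangle\le0$. The latter is an equality if $\sigma>0$. Hence

$$\langle n,q-z\rangle\le\sigma t^2,\qquad\text{and}\qquad\sigma t^2\le\langle n,q-p\rangle\ \text{ if }\sigma>0. \tag{14}$$

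*Case A: $\mu\ge\tau^2$.* Take $t:=\gamma\tau$. Add a ramp of slope $2D/t$ in the direction $e$, keep $p$, and set

$$K^+:=\operatorname{conv}(K\cup\{q+te\}),\qquad q^+:=q-\gamma(q-p).$$

By (13), $\langle n,q-p\rangle\ge\tau^2/2$. So (14) gives $\langle n,q^+-z\rangle\le\gamma^2\tau^2-\gamma\tau^2/2\le0$. The new $\ell$ is unchanged on $K$, and its value at $q+te$ is $2D-\psi(q)\ge D$.

*Case B: $\mu<\tau^2$.* Take $t:=\tau/\gamma$. Keep $f$, and set

$$K^+:=\operatorname{conv}(K\cup\{z,p+te\}),\qquad p^+:=p+te,\qquad q^+:=q+te.$$

We have $\langle n,q^+-z\rangle\le0$ by (4), and $\langle n,p^+-z\rangle\le0$ because $\langle n,e\rangle\le0$. By (13) and (14), $\sigma\le\gamma^2+\gamma/2\le\gamma$. Thus $\ell(z)\ge-j\gamma D-\sigma D\ge-(j+1)\gamma D$, while $\ell(p^+)=D$.

In both cases, $z\in K^+$, and $K^+\cup\{q^+\}$ lies in the new half-space $\{x:\langle n,x-z\rangle\le0\}$. This set also lies in $K^\circ+\mathbb Re$. As $e$ is fresh, it therefore lies in the old $T$ and satisfies (I4). Earlier evaluations are unaffected. Property (I2) is immediate from the updates, and (I3) was checked above. Hence (I1)–(I4) hold for $j+1$.

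**Step 3: The thresholds.** Answer $\bar u$ with the threshold $t_0$. We claim that Case A occurs.

Put $\xi:=\langle e_1,z^\circ\rangle\ge0$. If $\xi=0$, then $\psi(z^\circ)\le D$ by (I4). If $\xi>0$, the vertex $p+d$ has positive weight in $z^\circ$, so $z^\circ-sd\in K^\circ$ for small $s>0$. Then (4) gives $\langle\bar u-z^\circ,d\rangle\ge0$. Since $e_1\perp\bar u$ and $\varepsilon\le G$, this implies $\varepsilon\xi\le\psi(\bar u-z^\circ)$. By (I4), $\psi(z^\circ)\le D+\psi(\bar u-z^\circ)$.

In either case, $\psi(\bar u-z^\circ)\ge(\psi(\bar u)-D)/2\ge\psi(\bar u)/4$. Consequently,

$$\mu=\frac{2D}{G^2}\,\psi(\bar u-z^\circ)\ge\frac{16D^2}{\varepsilon^2}=t_0^2,$$

which proves the claim.

At most $k-1$ queries follow $\bar u$. Starting from $(a,b)=(0,N+1)$, answer each of them with the threshold $t_i$, where $i=(a+b)/2$. Then set $a:=i$ in Case A and $b:=i$ in Case B. Since $N+1=2^{k-1}$, each such $i$ is an integer in $[1,N]$. If there are no such queries, we keep $a=0$.

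When the rule stops, take $A:=\nabla f$ and $C:=K$. For the final value of $a$, every threshold used in Case A has index at most $a$. Every threshold used in Case B has index at least $a+1$.

**Step 4: The Hölder constant and the residual.** There are at most $k+1$ ramps, each of slope at most $2D/(\gamma t_a)$. By (12) and $D=\varepsilon t_0/4$, the operator $A$ is $(L,\nu)$-Hölder with

$$L:=\gamma^{-4}\varepsilon t_0\,t_a^{-1-\nu}. \tag{15}$$

Since $t_a\le t_0\le\varepsilon$, we have $L\ge\varepsilon^{1-\nu}$. Clearly $A0=-Ge_0$.

Let $\rho:=\|r(0)\|=\|P_K(Ge_0)\|$. By (4) and (I4),

$$\rho^2+\psi(x)\le D+\rho(\varepsilon+\|x\|)\quad\forall x\in K.$$

The choice $x=-\beta e_0$ gives $\rho^2\le\varepsilon^2/16+\frac{33}{32}\varepsilon\rho$, so $\rho\le2\varepsilon$. The choice $x=d-\beta e_0$ gives $\frac{15}{16}\varepsilon^2\le(1+\sqrt2)\varepsilon\rho$, so $\rho\ge\varepsilon/3$.

**Step 5: The depth.** The affine function $\tilde\ell:=\ell-(k+1)\gamma D$ satisfies $\tilde\ell\le f$. By (I2), (I3) and $(4k+1)\gamma<1$,

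$$f(q)=-\psi(q)\le-(1-2k\gamma)D<-(2k+1)\gamma D\le\min_K\tilde\ell.$$

Lemma 5.3, applied with $\tilde\ell$ and a fresh vector, shows that $q\in Q(0)$.

Suppose that $a<N$. The $e_0$-component of $q$ has size at most $\beta$, and only Case B changes the other components. Using (6) and (15), we get

$$\|q\|\le\beta+\frac{(k-1)t_{a+1}}\gamma\le\frac{t_{a+1}}{\gamma^2}=\gamma^{-2-4/\nu}\Big(\frac\varepsilon L\Big)^{1/\nu}\Big(\frac\varepsilon G\Big)^{1/m}.$$

This gives the assertion.

Finally, suppose that $a=N$. Then all $k$ projections were answered by Case A, and $U=\emptyset$. Hence $\ell\ge D$ on $K$, so $f(0)=0<\min_K\tilde\ell$. Also $0\in[p,q]\subset T$. Lemma 5.3 now gives $0\in Q(0)$, and the depth is zero. □

**Corollary 5.5.** *Let $\dim H=\infty$. Let $k(\kappa)$ be the least $k$ for which some $k$-projection rule for the problems in Assumption 3.1 has depth at least $\|r(w)\|/(384L)$ whenever $A$ is $L$-Lipschitz, $L\ge1$ and $\|Aw\|\le\kappa\|r(w)\|$. Then*

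$$k(\kappa)=\log_2\log_2\log_2\kappa+O(1)\qquad(\kappa\to\infty).$$

*Proof.* Take $\nu=1$, so that $m=2^{2^{k-1}-1}-1$. By Theorem 4.2(b), any $k\ge2$ with $m\ge\log_2\kappa$ suffices. Conversely, if $k\ge2$ suffices and $\kappa\ge3$, then Theorem 5.4 with $G=\kappa\varepsilon/3$ gives $\log_2(\kappa/3)\le m\log_2\big(1152(6k)^6\big)$. Taking logarithms twice proves the claim. □

**Remark 5.6.** Suppose that the rule is promised that $w\in C$. Then Theorems 4.2 and 5.4 hold for all $k\ge1$ with $N=2^{k-1}$. In both proofs, start the bisection from $(a,b)=(0,N)$. In the algorithm, $z_N=w$ costs no projection. In the lower bound, add $0$ to $U$; the case $a=N$ then cannot occur. For $k=\nu=1$, this shows that the order $\varepsilon^2/(LG)$ of the Iusem–Svaiter search at a feasible point is optimal uniformly in $L$.

## 6 Final Remarks

For deterministic separation steps without memory, one projection is not enough under uniform continuity, while two are enough for strong convergence of (2). Further projections improve the depth very quickly. For Lipschitz operators and $k=4$, the factor $(\varepsilon/G)^{1/m}$ in (3) is at least $1/2$ whenever $G/\varepsilon\le2^{127}$.

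The constant $L$ in Theorem 5.4 depends on the rule. The theorem therefore concerns guarantees that hold uniformly in $L$, and it does not describe the asymptotic behaviour on one fixed problem. Its proof also uses infinite dimension and determinism. We leave open the corresponding bounds for randomized rules, and in finite dimensions with a limited number of evaluations.
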